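# Nearly Linear-Time Pareto Optimization with the Optimal Ratio for Subset Selection with Dynamic Cost Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Subset selection with dynamic cost constraints asks for a subset that maximizes a monotone objective $f$ while a monotone cost stays within a changing budget. Neither function has to be submodular. The algorithm FPOMC achieves the ratio $(\alpha_f/2)(1-e^{-\alpha_f})$ against the optimum for a reduced budget, using $O(n^2K_B)$ expected evaluations. Here $\alpha_f$ is the submodularity ratio and $K_B$ is the largest feasible size. We give a deterministic algorithm, LPOMC, with ratio $(1-\epsilon)(1-e^{-\alpha_f})$ against the same benchmark. For fixed $\epsilon$, it uses $O(n(\log\log n)^2)$ evaluations for one budget. It handles all budgets at once with $O(n\log n\log\log n)$ evaluations, after which a budget change needs none. We show that $1-e^{-\alpha_f}$ is optimal. For exactly computable costs, we also determine the best polynomial-time ratio against the optimum for the full budget.

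## 1 Introduction

We study the problem

$$\arg\max_{X\subseteq V} f(X)\quad\text{s.t.}\quad c(X)\le B, \tag{1}$$

where $|V|=n$, and $f$ and $c$ are monotone set functions that may both be non-submodular. It covers budgeted forms of influence maximization [Kempe et al., 2003] and sensor placement [Krause et al., 2008].

The standard guarantee for Eq. (1) is $(\alpha_f/2)(1-e^{-\alpha_f})$, measured against an optimal solution $\tilde X_B$ for a reduced budget. It holds for the generalized greedy algorithm [Zhang and Vorobeychik, 2016; Qian et al., 2017], POMC [Qian et al., 2017] and EAMC [Bian et al., 2020]. Bian et al. [2021] designed FPOMC to restore this guarantee in polynomial time after $B$ changes.

We propose LPOMC, which improves the ratio, the running time and the cost of budget changes together. In the table below, running time counts function evaluations.

| Algorithm | Objective, cost | Ratio | One budget | Changing budget |
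|---|---|---|---|---|
| FPOMC | monotone, monotone | $\frac{\alpha_f}{2}(1-e^{-\alpha_f})$ | $O(n^2K_B)$ | $O(nK_{B'}(K_{B'}-K_B))$ per increase to $B'$ |
| Ene and Nguyen [2019] | submodular, linear | $1-1/e-\epsilon$ | $O_\epsilon(n\log n)$ | not treated |
| LPOMC | monotone, monotone | $(1-\epsilon)(1-e^{-\alpha_f})$ | $O_\epsilon(n(\log\log n)^2)$ | $O_\epsilon(n\log n\log\log n)$ in total |

These guarantees are Theorems 3 and 4. The ratio improves by a factor of almost $2/\alpha_f$, and LPOMC needs no knowledge of any submodularity ratio or curvature. As in [Ene and Nguyen, 2019], $O_\epsilon$ hides a factor $(1/\epsilon)^{O(1/\epsilon^4)}$, so the speedup is asymptotic rather than practical. This factor does not depend on $\alpha_f$.

We also remove the budget reduction when $c$ can be evaluated exactly. Let $\rho=\alpha_c^2(1-\kappa_c)$, where $\kappa_c$ is the curvature of $c$. The ratio $1-e^{-\alpha_f\rho}$ against the true optimum can then be achieved for all budgets in polynomial time (Theorem 5). Neither this ratio nor the ratio $1-e^{-\alpha_f}$ against $\tilde X_B$ can be improved by a constant with polynomially many evaluations (Theorem 6).

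## 2 Subset Selection with Cost Constraints

All set functions are monotone and vanish on $\emptyset$. We write $f(v)=f(\{v\})$ and $f(v\mid X)=f(X\cup\{v\})-f(X)$, and assume $n\ge3$. The submodularity ratio $\alpha_f$ is the largest number in $[0,1]$ such that

$$f(v\mid X)\ge\alpha_f\, f(v\mid Y)\qquad\text{for all }X\subseteq Y,\ v\notin Y. \tag{2}$$

The inequality also holds for $v\in Y$, where its right side is zero. The curvature of $c$ is $\kappa_c=1-\min_v c(v\mid V\setminus\{v\})/c(v)$.

The cost is accessed through a monotone function $\hat c$ with $c\le\hat c\le\psi c$, where $\psi=\psi(n)$. Singleton costs are positive, as in [Bian et al., 2021]. We call $w(X)=\sum_{v\in X}\hat c(v)$ the *weight* of $X$.

**Definition 1 (Static Cost Constraints).** *Given value oracles for $f$ and $\hat c$ and a budget $B\ge0$, solve Eq. (1).*

**Definition 2 (Dynamic Cost Constraints).** *Given the same oracles and budgets that arrive one at a time, solve Eq. (1) for each budget.*

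Let $\mathrm{OPT}_B$ be the optimal value of Eq. (1), let $K_B=\max\{|X|:c(X)\le B\}$, and let $\rho=\alpha_c^2(1-\kappa_c)$. The benchmark of the earlier work is

$$\tilde X_B\in\arg\max\Big\{f(X): c(X)\le B\cdot\frac{\alpha_{\hat c}\,(1+\rho(K_B-1))}{\psi K_B}\Big\}, \tag{3}$$

with $\tilde X_B=\emptyset$ if $K_B=0$.

## 3 Previous Algorithms

We review the known guarantees and identify the ideas that we borrow.

### 3.1 Algorithms for General Costs

Under budget changes, the adaptive generalized greedy algorithm has no constant ratio. POMC recovers its ratio, but its time bound can be exponential [Roostapour et al., 2019]. FPOMC avoids both defects.

**Theorem 1.** [Bian et al., 2021] *FPOMC finds a feasible $X$ with $f(X)\ge(\alpha_f/2)(1-e^{-\alpha_f})f(\tilde X_B)$ in $O(n^2K_B)$ expected time. The guarantee persists when $B$ decreases, and is restored in $O(nK_{B'}(K_{B'}-K_B))$ expected time when $B$ increases to $B'$.*

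The later algorithm BPODC [Liu and Qian, 2024] has the same ratio. When $f$ and $c$ are both submodular, Iyer and Bilmes [2013] give curvature-dependent bicriteria bounds, and Padmanabhan et al. [2023] analyze greedy algorithms. Like Iyer and Bilmes, we use the sum of singleton costs as a surrogate for the cost.

### 3.2 Algorithms for Linear Costs

For submodular $f$ and linear $c$, partial enumeration gives the ratio $1-1/e$ [Sviridenko, 2004], which is now attainable with $O(n^2)$ evaluations [Jiang et al., 2026]. Linearly many evaluations give $1/2-\epsilon$ [Li et al., 2022]. Evolutionary algorithms achieve $1/2$ [Zhu et al., 2024] and $0.6174$ [Liu and Qian, 2025]. Vombatkere and Terzi [2026] approximate the Pareto frontier by seeded greedy runs, and Shi and Lai [2024] study non-submodular objectives. The closest algorithm to ours is the following.

**Theorem 2.** [Ene and Nguyen, 2019] *For monotone submodular $f$, linear $c$ and one budget, the ratio $1-1/e-\epsilon$ can be achieved with $(1/\epsilon)^{O(1/\epsilon^4)}n\log n$ evaluations.*

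We take its basic plan, which builds on [Badanidiyuru and Vondrák, 2014]: guess the marginal gains of a few valuable items, select cheap substitutes fractionally, and add the other items integrally. Its swap rounding and lazy evaluations are analyzed using submodularity.

We avoid swap rounding by drawing one item independently from each row of a table. This is a form of the multinoulli extension, which Zhang et al. [2026] use for non-submodular objectives under partition constraints. We replace lazy evaluations by bisection on a logarithmic scale; Li [2018] also uses a threshold search with $O(\log\log n)$ passes. Our additions are:

- a capped threshold search that does not need to know the available budget;
- an adaptive choice of the valuable items, which makes their number independent of $\alpha_f$;
- value windows that let all budgets share the work.

## 4 The LPOMC Algorithm

LPOMC stands for nearly Linear-time Pareto Optimization with a Monotone objective and a monotone Cost. Its core, SEARCH, receives a target value $T$ and looks for a light set of value at least $T$. It never sees the budget.

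Fix $\epsilon\in(0,1/2]$ and let $r=\lceil 8/\epsilon\rceil$. For $T>0$, define

$$h=\frac{T}{r^2},\qquad u=\frac{T}{r^5},\qquad \eta=\frac{T}{rn},\qquad V_T=\{v\in V:\eta\le f(v)<T\}.$$

Singleton values and weights are evaluated once at the start.

A *state* $\sigma$ consists of a set $S$ and a table with $r^3$ rows and $r$ columns. Each cell $C_{i,t}$ is a set of at most one item, and an item may occur in several places. Let $J_1,\dots,J_{r^3}$ be independent and uniform in $\{1,\dots,r\}$, and put

$$R_\sigma=S\cup\bigcup_i C_{i,J_i},\qquad F(\sigma)=\mathbb E[f(R_\sigma)],\qquad F(v\mid\sigma)=\mathbb E[f(v\mid R_\sigma)].$$

The possible values of $R_\sigma$ are the *outcomes* of $\sigma$. There are at most $r^{r^3}$ of them, and we compute all expectations exactly.

**Algorithm 1** LPOMC

```
1: P = {∅} ∪ {{v} : v ∈ V}
2: for each T = (1 − 1/r)^j, j an integer, with V_T ≠ ∅ do
3:     P = P ∪ {SEARCH(T)}
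4: Evaluate ĉ on P, delete the sets dominated w.r.t. (f, −ĉ),
   and sort P by increasing ĉ
5: For each arriving budget B, return the last X in P with ĉ(X) ≤ B
```

**Algorithm 2** SEARCH($T$): Subroutine of LPOMC

```
1: Q = {the empty state}
2: for t = 1, ..., r do
3:     for i = 1, ..., r^3 do
4:         Q = Q ∪ {FILL(σ, i, t, ℓ) : σ ∈ Q, ℓ = 1, ..., r^5}
5:     Q = Q ∪ {EXTEND(σ, ℓ) : σ ∈ Q, ℓ = 1, ..., r^2}
6: return a lightest outcome of value ≥ T of a state in Q
   (∅ if there is none)
```

We call an iteration of line 2 a *round*. Old states remain in $Q$, so each operation may also be skipped.

FILL$(\sigma,i,t,\ell)$ considers the items of $V_T$ whose insertion into the empty cell $C_{i,t}$ raises $F$ by at least $\ell u$. It inserts a lightest such item, or returns $\sigma$ if there is none.

EXTEND$(\sigma,\ell)$ uses *scans*. Every scan starts afresh from $\sigma$ and visits $V_T$ in nondecreasing order of weight. It adds to $S$ each item that passes a given test at the current state. It stops and *succeeds* as soon as $F$ has risen by at least $\ell h$, and it *fails* if this never happens.

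**Algorithm 3** EXTEND($\sigma,\ell$): Subroutine of SEARCH

```
1: Scan with the test F(v | ·) ≥ η; if the scan fails, return σ
2: Let π be the resulting state and v* the last item added
3: τ⁺ = h / w(v*);  τ⁻ = τ⁺ / n
4: while τ⁻ < (1 − 1/r) τ⁺ do
5:     τ = sqrt(τ⁻ τ⁺)
6:     Scan with the test min{F(v | ·), h} ≥ τ w(v)
7:     if it succeeds then τ⁻ = τ and π = its result, else τ⁺ = τ
8: return π
```

For a single budget $B$, the *static mode* of LPOMC bisects on the target. Let $X$ be a best set of at most one item with $\hat c(X)\le B$, and set $T^-=f(X)$ and $T^+=nf(X)$. While $T^-<(1-1/r)T^+$, compute $Y=\mathrm{SEARCH}(T)$ for $T=\sqrt{T^-T^+}$. If $f(Y)\ge T$ and $\hat c(Y)\le B$, set $X=Y$ and $T^-=T$; otherwise set $T^+=T$. Finally, return $X$.

## 5 Theoretical Analysis

We first prove the static and dynamic guarantees (Theorems 3 and 4). We then treat the true optimum (Theorem 5) and prove the matching hardness (Theorem 6).

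The first lemma relates weights to costs.

**Lemma 1.**

*(a) If $w(X)\le w(\tilde X_B)$, then $\hat c(X)\le B$.*

*(b) Suppose $\hat c=c$ and $\rho>0$. If $A\subseteq O$ and $w(Z)\le\rho\, w(O\setminus A)$, then $c(A\cup Z)\le c(O)$.*

*Proof.* For $v\notin Y$, Eq. (2) and the definition of curvature give

$$\alpha_c\,c(v\mid Y)\le c(v),\qquad c(v\mid Y)\ge\alpha_c(1-\kappa_c)c(v)\ge\rho\, c(v). \tag{4}$$

Taking $Y=\emptyset$ shows that $\rho\le1$. The budget in Eq. (3) is therefore at most $B$, and $|\tilde X_B|\le K_B$.

(a) Assume $\tilde X_B\neq\emptyset$, since otherwise $X=\emptyset$. Then $\alpha_{\hat c}>0$. Let $\Sigma=\sum_{v\in\tilde X_B}c(v)$. Add the items of $\tilde X_B$ one at a time, starting with the most expensive item $v_1$. By Eq. (4),

$$c(\tilde X_B)\ge(1-\rho)c(v_1)+\rho\Sigma\ge\frac{1+\rho(K_B-1)}{K_B}\,\Sigma .$$

Hence $w(\tilde X_B)\le\psi\Sigma\le\alpha_{\hat c}B$. Eq. (2) for $\hat c$ now gives $\hat c(X)\le w(X)/\alpha_{\hat c}\le B$.

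(b) By Eq. (4),
$$c(A\cup Z)-c(A)\le w(Z)/\alpha_c\le\alpha_c(1-\kappa_c)\,w(O\setminus A)\le c(O)-c(A).\qquad\square$$

Marginal gains of $f$ can increase as items are added, so we need a quantity that bounds all earlier gains from below. Fix a set $O$ with an arbitrary order, and let $O_{<o}$ consist of the items before $o$. Define

$$\mu_\sigma(o)=\alpha_f\,\mathbb E\big[f(o\mid R_\sigma\cup O_{<o})\big]\ge0,\qquad \mu_\sigma(D)=\sum_{o\in D}\mu_\sigma(o).$$

Write $\sigma\sqsubseteq\sigma'$ if $\sigma'$ arises from $\sigma$ by adding zero or more items to $S$ or to empty cells. In that case $R_\sigma\subseteq R_{\sigma'}$ for every value of $J$.

**Lemma 2.** *Let $\sigma\sqsubseteq\sigma'$ and $o\in O$. Then:*

*(a) $\mu_\sigma(O)\ge\alpha_f(f(O)-F(\sigma))$.*

*(b) $F(o\mid\sigma)\ge\mu_{\sigma'}(o)$. In particular, $f(o)\ge\mu_{\sigma'}(o)$.*

*(c) Inserting $o$ into an empty cell of $\sigma$ raises $F$ by at least $\mu_{\sigma'}(o)/r$.*

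*Proof.* The sum in (a) telescopes to $\alpha_f\mathbb E[f(R_\sigma\cup O)-f(R_\sigma)]$, and $f$ is monotone. Part (b) is Eq. (2) for each value of $J$.

For (c), let the cell be $C_{i,t}$, and let $R^-=S\cup\bigcup_{j\ne i}C_{j,J_j}$. The outcome changes only when $J_i=t$, and then it changes from $R^-$ to $R^-\cup\{o\}$. Since $R^-$ is independent of $J_i$, the gain is $\mathbb E[f(o\mid R^-)]/r$. Now apply Eq. (2), using $R^-\subseteq R_{\sigma'}$. $\square$

The next lemma shows that EXTEND competes with a set $D$ of low-gain items without knowing $w(D)$.

**Lemma 3.** *Let $\sigma$ be a state, and let $D\subseteq O$ satisfy $f(o)<T$ for all $o\in D$. Suppose that $\mu_{\sigma'}(o)\le h$ for all $o\in D\cap V_T$ and all $\sigma'\sqsupseteq\sigma$. For every $\ell\ge1$ and $\theta\in(0,1/r]$, at least one of the following holds.*

*(i) EXTEND$(\sigma,\ell)$ raises $F$ by at least $\ell h$ and adds weight at most $\theta w(D)$ to $S$.*

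*(ii) Some $\sigma'\sqsupseteq\sigma$ satisfies $F(\sigma')<F(\sigma)+\ell h$ and $\theta(1-1/r)\mu_{\sigma'}(D)\le(\ell+2)h$.*

*Proof.* Call $\sigma'\sqsupseteq\sigma$ a *$\tau$-witness* if $F(\sigma')<F(\sigma)+\ell h$ and

$$\mu_{\sigma'}(o)\le\tau w(o)+\eta\qquad\text{for all }o\in D. \tag{5}$$

Items of $D\setminus V_T$ satisfy Eq. (5) because $\mu_{\sigma'}(o)\le f(o)<\eta$. Items in the set $S$ of $\sigma'$ satisfy it because $\mu_{\sigma'}(o)=0$. Note also that $\theta n\eta\le h$.

If the first scan fails, its final state is a $0$-witness by Lemma 2(b), and (ii) follows. Otherwise, we show that the loop maintains two invariants:

- a $\tau^+$-witness exists;
- the weight added to obtain $\pi$ is at most $(\ell+1)h/\tau^-$.

Initially, let $\sigma'$ be the state just before $v^*$ is added. An item of $D$ rejected earlier has $\mu_{\sigma'}(o)<\eta$. An item of $D\cap V_T$ at or after the position of $v^*$ has $\mu_{\sigma'}(o)\le h\le\tau^+w(o)$. So $\sigma'$ is a $\tau^+$-witness. The added weight is at most $nw(v^*)=h/\tau^-$.

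Suppose a scan with threshold $\tau$ fails, and let $\sigma'$ be its final state. Every rejected $o\in D$ satisfies $\mu_{\sigma'}(o)\le\min\{F(o\mid\cdot),h\}<\tau w(o)$, where the gain is taken at the time of rejection. Thus $\sigma'$ is a $\tau$-witness.

Suppose instead that the scan succeeds. The items added before the last one gain less than $\ell h$ together, so they weigh at most $\ell h/\tau$. The last item weighs at most $h/\tau$, because the test is capped at $h$. This proves the invariants.

The returned state gains at least $\ell h$. If (i) fails, we therefore have $\theta w(D)<(\ell+1)h/\tau^-$. At termination $(1-1/r)\tau^+\le\tau^-$, so summing Eq. (5) for a $\tau^+$-witness gives

$$\theta(1-1/r)\mu_{\sigma'}(D)\le\theta\tau^-w(D)+\theta n\eta\le(\ell+2)h.\qquad\square$$

We can now analyze SEARCH. The case $\lambda<1$ is used only in Theorem 5.

**Lemma 4.** *Let $O\subseteq V$, $\lambda\in(0,1]$, $M=(1-e^{-\alpha_f\lambda})f(O)$ and $0<T\le(1-7/r)M$. Suppose that either*

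- *$\lambda=1$ and $f(o)<T$ for all $o\in O$, or*
- *$f(o)\le T/r^2$ for all $o\in O$.*

*Then SEARCH$(T)$ returns $X\subseteq V_T$ with $f(X)\ge T$ and $w(X)\le\lambda w(O)$. In particular, $V_T\ne\emptyset$.*

*Proof.* We follow one path of states in $Q$, all of whose outcomes weigh at most $\lambda w(O)$. It suffices to reach a state with $F\ge T$, since that state stays in $Q$ and has an outcome of value at least $T$. We stop as soon as this happens.

*Filling cells.* Some rows $i$ will receive distinct *owners* $z_i\in O\cap V_T$. To *serve* the cell $C_{i,t}$, let $g$ be the gain from inserting $z_i$ there. Apply FILL with $\ell=\min\{\lfloor g/u\rfloor,r^5\}$, or skip the cell if $\ell=0$. The owner is a candidate for FILL, so any inserted item weighs at most $w(z_i)$. If $\ell=r^5$, we reach $F\ge T$. Otherwise the gain is at least $\ell u>g-u$.

*Choosing owners.* Owners are chosen in round 1. At row $i$, with current state $\sigma$, look for an item $z\in O\cap V_T$ that is not yet an owner and has $F(z\mid\sigma)>h$. If there is one, set $z_i=z$ and serve $C_{i,1}$. Row $i$ was empty, so $g=F(z\mid\sigma)/r>r^2u$. Thus $F$ rises by at least $r^2u=T/r^3$.

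If all $r^3$ rows receive owners, we reach $F\ge T$. Otherwise, at some row there is no such $z$, and we leave this row and all later rows empty for good. Let $H$ be the set of owners and $D=O\setminus H$. By Lemma 2(b), the hypothesis of Lemma 3 holds for $D$ at this state and at every extension of it. Under the second assumption of the lemma, $H=\emptyset$.

*Weight.* In round $t$ we serve $C_{i,t}$ for every owned row $i$. We then add weight at most $\theta w(D)$ to $S$, where $\theta=\lambda/r$. An outcome uses one cell per row, so it weighs at most $w(H)+\lambda w(D)$. This equals $\lambda w(O)$, because $\lambda=1$ or $H=\emptyset$.

*Gain in one round.* Let $F_t$ be the value after round $t$, with $F_0=0$. Let $\sigma$ be the state after the cells of round $t$ have been served. If Lemma 3(i) holds for $\ell=r^2$, we reach $F\ge T$. Otherwise, take the least $\ell\ge1$ for which (i) fails, and let $\sigma'$ be given by (ii). Our path applies EXTEND$(\sigma,\ell-1)$, or skips the step if $\ell=1$. This respects the weight bound and gives $F_t\ge F(\sigma)+(\ell-1)h$. Hence

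$$F(\sigma')\le F_t+h,\qquad F_t-F(\sigma)\ge\frac\lambda r\Big(1-\frac1r\Big)\mu_{\sigma'}(D)-3h .$$

The state $\sigma'$ extends every state at which a cell was served in this round. By Lemma 2(c) and $r^3u=h$,

$$F(\sigma)-F_{t-1}\ge\mu_{\sigma'}(H)/r-h.$$

Put $\zeta=\alpha_f\lambda(1-1/r)/r\le1/r$. Adding the two gains and applying Lemma 2(a) to $\sigma'$ gives

$$F_t-F_{t-1}\ge\zeta\big(f(O)-F(\sigma')\big)-4h\ge\zeta\big(f(O)-F_t\big)-5h. \tag{6}$$

*Total gain.* Eq. (6) implies $f(O)-F_t\le(f(O)-F_{t-1})/(1+\zeta)+5h$. Therefore

$$F_r\ge\big(1-(1+\zeta)^{-r}\big)f(O)-5T/r .$$

We have $r\ln(1+\zeta)\ge r\zeta(1-\zeta)\ge\alpha_f\lambda(1-2/r)$. By the concavity of $1-e^{-x}$,

$$F_r\ge(1-2/r)M-5T/r\ge(1-7/r)M\ge T.\qquad\square$$

**Theorem 3.** *For the problem in Definition 1, the static mode of LPOMC uses $(1/\epsilon)^{O(1/\epsilon^4)}\,n(\log\log n)^2$ evaluations and returns $X$ with $c(X)\le\hat c(X)\le B$ and*

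$$f(X)\ge(1-\epsilon)(1-e^{-\alpha_f})\,f(\tilde X_B).$$

*Proof.* Let $O=\tilde X_B$ and $M=(1-e^{-\alpha_f})f(O)$, and let $m$ be the initial value of $T^-$. By Lemma 1(a), every $o\in O$ has $\hat c(o)\le B$, so $f(o)\le m$. Eq. (2) gives

$$M\le\alpha_ff(O)\le\sum_{o\in O}f(o)\le nm.$$

The case $m=0$ is thus trivial. Otherwise, every tested target exceeds $m$. By Lemma 4 with $\lambda=1$ and Lemma 1(a), every tested $T\le(1-7/r)M$ is accepted. So $T^+\ge(1-7/r)M$ throughout, and at termination

$$f(X)\ge T^-\ge(1-1/r)T^+\ge(1-8/r)M\ge(1-\epsilon)M.$$

We now count evaluations. In both bisections, the logarithm of the ratio of the endpoints starts at $\ln n$ and halves in each step. The bisection has stopped by the time this logarithm is at most $1/r$, so it takes $O(\log(r\ln n))$ steps.

A scan or a call of FILL evaluates $F$ at $O(|V_T|)$ states, each at a cost of at most $r^{r^3}$ evaluations of $f$. Moreover, $|Q|\le(r^5+1)^{r^4}(r^2+1)^r$. Hence SEARCH$(T)$ uses

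$$r^{O(r^4)}\,|V_T|\log\log n \tag{7}$$

evaluations, and the static mode calls it $O(\log(r\ln n))$ times. $\square$

**Theorem 4.** *For the problem in Definition 2, LPOMC builds its population with $(1/\epsilon)^{O(1/\epsilon^4)}\,n\log n\log\log n$ evaluations before seeing any budget. For every $B\ge0$, it then returns $X$ with $\hat c(X)\le B$ and*

$$f(X)\ge(1-\epsilon)(1-e^{-\alpha_f})\,f(\tilde X_B),$$

*using $O(\log(n/\epsilon))$ comparisons and no further evaluations.*

*Proof.* Define $O$ and $M$ as in the previous proof, and assume $M>0$. Some power $T$ of $1-1/r$ lies in $[(1-8/r)M,(1-7/r)M]$. If some $o\in O$ has $f(o)\ge T$, consider the singleton $\{o\}\in P$. Otherwise, Lemma 4 shows that $V_T\ne\emptyset$, and we consider the set added to $P$ for this target.

In both cases the set has value at least $T$ and weight at most $w(O)$. By Lemma 1(a), its $\hat c$-cost is at most $B$. Deleting dominated sets preserves the best value within every budget, and line 5 returns a set of that value.

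An item $v$ belongs to $V_T$ only if $f(v)<T\le rnf(v)$. This holds for $O(r\log(rn))$ targets, so $\sum_T|V_T|=O(rn\log(rn))$, whatever the range of the values and costs. Summing Eq. (7) gives the bound on evaluations. Finally, $|P|=O(rn\log(rn))$, and line 5 is a binary search. $\square$

The budget in Eq. (3) can be much smaller than $B$, so we next compare with $\mathrm{OPT}_B$. Part (b) below combines the enumeration of Sviridenko [2004] with capped gains.

**Theorem 5.** *Suppose $\hat c=c$, and let $M_B=(1-e^{-\alpha_f\rho})\,\mathrm{OPT}_B$.*

*(a) If some optimal solution for $B$ has $f(o)\le M_B/(2r^2)$ for all its items, then Algorithm 1 returns a set of value at least $(1-\epsilon)M_B$.*

*(b) Without this assumption, a deterministic algorithm using $O(n^5)$ evaluations builds a population that contains, for every $B$, a feasible set of value at least $M_B$.*

*Proof.* Assume $M_B>0$, and let $O$ be an optimal solution, chosen in (a) as in the hypothesis.

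(a) Take a power $T$ of $1-1/r$ in $[(1-8/r)M_B,(1-7/r)M_B]$. Since $T\ge M_B/2$, Lemma 4 applies with $\lambda=\rho$. Its output is feasible by Lemma 1(b) with $A=\emptyset$.

(b) The population contains all sets of size at most three. For each triple $A$, it also contains a chain $A=S_0\subset S_1\subset\dots\subset V$, defined as follows. Put $\Delta=f(A)/3$ and $p_j(v)=\min\{f(v\mid S_j),\Delta\}$. Then $S_{j+1}=S_j\cup\{v_j\}$, where $v_j\notin S_j$ maximizes $p_j(v)/w(v)$. Building all chains takes $O(n^5)$ evaluations.

Assume $|O|>3$. Order $O$ so that each $o_i$ has the largest marginal gain on $O_{<o_i}$ among the remaining items, and take $A=\{o_1,o_2,o_3\}$. For $o\in O\setminus A$ and $i\le3$,

$$\alpha_ff(o\mid S_j\cup O_{<o})\le f(o\mid O_{<o_i})\le f(o_i\mid O_{<o_i}).$$

Averaging over $i$ bounds the left side by $\Delta$. It is also at most $f(o\mid S_j)$, and hence at most $p_j(o)$. Let $G_j=f(O)-f(S_j)$ and $W=w(O\setminus A)$. Summing over $o$ gives $\sum_{o\in O\setminus A}p_j(o)\ge\alpha_fG_j$, so

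$$p_j(v_j)\ge\alpha_fG_j\,w(v_j)/W .$$

Let $S_m$ be the last set of the chain with $w(S_m\setminus A)\le\rho W$. It is feasible by Lemma 1(b). If $G_m\le0$, we are done. Otherwise $v_m$ exists, and for all $j\le m$,

$$G_{j+1}\le G_j-p_j(v_j)\le G_j\,e^{-\alpha_fw(v_j)/W}.$$

Since $\sum_{j\le m}w(v_j)>\rho W$, we get $G_m-p_m(v_m)\le G_0e^{-\alpha_f\rho}$. Thus

$$G_m\le\Delta+(f(O)-3\Delta)e^{-\alpha_f\rho}\le f(O)e^{-\alpha_f\rho},$$

where the last step uses $3e^{-\alpha_f\rho}\ge3/e>1$. $\square$

Nearly linear time requires some assumption such as the one in (a). Let $f(X)=|X|$, $B=1.9$ and $c(X)=0.9|X|+0.1\,\mathrm{rk}(X)$. Here $\mathrm{rk}$ is the rank function of a loopless rank-two matroid with exactly one parallel pair, chosen at random. For $n\ge4$ we have $\rho=0.9$, so $1-e^{-\alpha_f\rho}>0.59$. The parallel pair is the only feasible set of value above $1$, and the only set whose rank differs from $\min\{|X|,2\}$. Any constant ratio above $1/2$ therefore needs $\Omega(n^2)$ evaluations.

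Finally, we show that both ratios are optimal. The proof uses the hidden-set method of Nemhauser and Wolsey [1978], which Harshaw et al. [2019] applied to a different submodularity ratio. The cost adapts the truncated rank functions used by Svitkina and Fleischer [2011] and Iyer and Bilmes [2013].

**Theorem 6.** *Fix $\alpha,\beta\in(0,1]$, $\delta>0$, and $\kappa$ with $0\le1-\kappa\le1/\beta$. Consider the instances with $\hat c=c$, $\alpha_f=\alpha$, $\alpha_c=\beta$ and $\kappa_c=\kappa$. No randomized algorithm with polynomially many evaluations returns, on all of them, a feasible set of expected value at least $(1-e^{-\alpha\rho}+\delta)\mathrm{OPT}_B$. If $\beta=1$ and $\kappa<1$, the same is true of $(1-e^{-\alpha}+\delta)f(\tilde X_B)$.*

*Proof.* For a large integer $s$, let $k=s^2$, $L=s^3$ and $n=4s^5$. Choose a $k$-set $O$ uniformly at random, and put

$$d(X)=\max\{|X\cap O|-s,0\},\qquad y(X)=|X|-d(X).$$

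With $q=(1+\alpha/k)^{-1}$, $a=\beta(1-\kappa)$ and $b=1/\beta$, define

$$f_0(X)=1-q^{y(X)}\big(1-d(X)/k\big),\qquad f(X)=\min\{f_0(X),\,1-q^L\},$$

$$c(X)=a|X|+(b-a)\min\{y(X),L\}-(b-1)\mathbf 1_{X\ne\emptyset}+(1-\kappa-a)\mathbf 1_{X=V}.$$

*Parameters of $f$.* Adding an item increases exactly one of $y$ and $d$ by one. The gain of $f_0$ is $(\alpha/k)q^{y+1}(1-d/k)$ in the first case and $q^y/k$ in the second. Both expressions are nonnegative and nonincreasing in the set.

For a fixed item and $X\subseteq Y$, the case can change only from the first to the second. Then $d(X)=0$ and $y(Y)\ge y(X)+1$, so the ratio of the gains is at least $\alpha$. It equals $\alpha$ when $X\subset Y\subset O$ have sizes $s-1$ and $s$.

Truncation replaces each gain by its minimum with $\max\{1-q^L-f_0(X),0\}$. This quantity is nonincreasing in $X$, so Eq. (2) is preserved. For large $s$ the equality case is unaffected. Thus $\alpha_f=\alpha$. Also, $f\le1$, and $f(O)\to1$ as $s\to\infty$.

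*Parameters of $c$.* Along any chain from $\emptyset$ to $V\setminus\{v\}$, the marginal cost of $v$ is first $1$, then $b$, then $a$, and finally $1-\kappa$ at $V\setminus\{v\}$. Both $1$ and $1-\kappa$ lie in $[a,b]$, with $1=\beta b$ and $a=\beta(1-\kappa)$. Hence $c$ is monotone, $\alpha_c=\beta$, $\kappa_c=\kappa$ and $\rho=a/b$. Moreover, $c(O)\le ak+bs$.

*Indistinguishability.* Let $\bar f$ and $\bar c$ be obtained by setting $d=0$ and $y=|X|$. They do not depend on $O$. They agree with $f$ and $c$ unless $|X|<L+k$ and $|X\cap O|>s$. For a fixed $X$, this event has probability at most $((L+k)k/n)^s\le2^{-s}$.

Fix the random bits of an algorithm that makes at most $2^{s/2}$ evaluations, and run it on $\bar f,\bar c$ with a budget independent of $O$. Take a union bound over its queries and its output $X$. With probability $1-o(1)$, the run on $f,c$ is identical, and

$$f(X)=1-q^{\min\{|X|,L\}},\qquad B\ge c(X)=\bar c(X)\ge b\min\{|X|,L\}-b.$$

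The expected value of the output is therefore at most $1-q^{B/b+1}+o(1)$.

For $B=ak+bs$, the set $O$ is feasible and this bound tends to $1-e^{-\alpha\rho}$. This proves the first claim.

For the second claim, $b=1$ and $a=\rho>0$. Take $B=k+s/\rho$. The budget in Eq. (3) is at least $\rho B\ge c(O)$, so $f(\tilde X_B)\ge f(O)\to1$. The bound on the output tends to $1-e^{-\alpha}$. $\square$

## 6 Conclusion

LPOMC comes within a factor $1-\epsilon$ of the optimal ratio $1-e^{-\alpha_f}$ for all budgets at once, using nearly linearly many evaluations. With exact costs, the optimal ratio against the true optimum is $1-e^{-\alpha_f\alpha_c^2(1-\kappa_c)}$. Two questions remain open: whether the dependence on $1/\epsilon$ can be made polynomial for non-submodular objectives, and how far the $O(n^5)$ bound in Theorem 5(b) can be reduced.
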